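# The Generalized Benjamini–Hochberg Interval Is Instance-Optimal for Independent Tests with a Unimodal Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent statistics with a smooth unimodal likelihood ratio, Outline [2011] bounds the endpoint error of the generalized Benjamini–Hochberg interval by $n^{-1/4}$. We find the optimal error, without smoothness, for every unimodal likelihood ratio that exceeds the critical level for discoveries. Let $m$ be the probability of the ideal interval. Except with probability $Ce^{-cx}+Cm^{-1}e^{-cnm}$, the empirical interval is exactly the ideal interval of a unimodal model within squared Hellinger distance $x/n$ of the truth. The constants depend only on a margin parameter, which is positive for each fixed model.

Hence, once $nm$ exceeds a multiple of $\log(2/m)$, the procedure attains the two-point lower bound up to constants, for each endpoint and for every other function of the interval at once. No procedure can dispense with a condition of this order. In the smooth nondegenerate case, the exact rate is $n^{-1/3}$.

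## 1 Main Result

### 1.1 Ideal Procedure

We consider one-sided testing with independent $X_1,\dots,X_n$ drawn from $F=(1-\epsilon)F_0+\epsilon F_1$, where $0<\epsilon<1$. The null density $f_0$ is known and positive. The likelihood ratio $h=f_1/f_0$ is unknown and *unimodal*, meaning that every set $\{h>y\}$ is an interval. It may be monotone, unbounded, discontinuous or flat in places.

The procedure of Benjamini and Hochberg [1995] estimates a half-line (Genovese and Wasserman [2002]), whereas the best rejection region is a level set of $h$ (Sun and Cai [2007]). The manuscript Outline [2011] therefore searches over all intervals. Its main result, Theorem 3 there, gives the rate $n^{-1/4}$ for the endpoints under smoothness and curvature conditions. We ask how accurate this interval really is, and whether another procedure could do better.

Put $U_i=F_0(X_i)$. These variables have law $G$ with density $g=1-\epsilon+\epsilon\,h\circ F_0^{-1}$. The models above correspond to the class $\mathcal U$ of unimodal densities on $(0,1)$ that are bounded away from zero. We set $g=0$ outside $(0,1)$.

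Fix a level $q\in(0,1)$ and let $\tau=1/q$. A closed interval $I\subset[0,1]$ is *admissible* for a law $P$ if $P(I)\ge\tau|I|$. An *ideal interval* of $g$ maximizes $G(I)$ among the intervals admissible for $G$. We assume throughout that

$$D=\int(g-\tau)_+>0 .$$

This is the existence condition $\max h>1/q'$ of Outline [2011], with the maximum read as an essential supremum.

For $0<\ell<1$ let $\lambda_\ell=\inf\{y:|\{g>y\}|\le\ell\}$. Choose a closed interval $W_\ell$ of length $\ell$ with $g\ge\lambda_\ell$ in its interior and $g\le\lambda_\ell$ outside it. No interval of that length has more mass. The function

$$\phi(\ell)=G(W_\ell)-\tau\ell=\int_0^\ell(\lambda_s-\tau)\,ds$$

is concave, has maximum $D$, and has a unique positive zero $\ell_0$. So $I_0=W_{\ell_0}=[a_0,b_0]$ is ideal; if there are several ideal intervals, we fix this one. Write $\lambda=\lambda_{\ell_0}$ and $m=G(I_0)=\tau\ell_0$. Then $nm$ is the expected number of ideal rejections.

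Let $\kappa\in(0,1)$ satisfy the margin condition

$$D\ge\kappa m,\qquad m\le1-\kappa. \tag{1.1}$$

Every fixed $g$ with $D>0$ has such a $\kappa$. **The positive constants $c,c_0,c_1,C$ depend only on $\kappa$**, and $c,C$ may change from line to line. The model and the level may vary with $n$.

Condition (1.1) allows sparse signals. Let $\pi=F_1\{\epsilon h\ge2\tau\}$. Then $D\ge\epsilon\pi/2$, $m\le qm+\epsilon$ and $1-m\ge(1-\epsilon)(1-q)$. If $\pi>0$, we may therefore take $\kappa=(1-q)\min\{\pi/2,1-\epsilon\}$. For example, let $F_0=N(0,1)$, $F_1=N(\sqrt{2r\log n},\sigma^2)$ and $\epsilon=n^{-\beta}$, with fixed $q$, $\sigma\le1$, $0<\beta<1$ and $r>\beta$. Then $\pi\to1$, so one $\kappa$ serves for all large $n$, and $m\asymp\epsilon$.

We measure the error of an interval $J$ by how far the model must move to make $J$ ideal:

$$\Delta(J)=\inf\{H^2(g,\tilde g):\ \tilde g\in\mathcal U,\ J\text{ is the only ideal interval of }\tilde g\}. \tag{1.2}$$

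Here $H(g,\tilde g)=\|\sqrt g-\sqrt{\tilde g}\|_2$ and $\inf\emptyset=\infty$.

Our first theorem computes $\Delta$ up to constants. Define the *core* $K=[k_1,k_2]$ by

$$\int_0^{k_1}(g-\tau)_+=\int_{k_2}^1(g-\tau)_+=D/3 .$$

Let $\mathcal J$ be the family of closed intervals $J$ with $K\subset J\subset[0,1]$ and $\big||J|-\ell_0\big|\le\kappa\ell_0/2$. For $J\in\mathcal J$ of length $\ell$, put

$$B(J)=\int_{J\triangle W_\ell}\big(\sqrt g-\sqrt{\lambda_\ell}\big)^2,\qquad \Lambda(J)=B(J)+\frac{(G(J)-\tau\ell)^2}{m}.$$

**Theorem 1** *Let $g\in\mathcal U$ satisfy (1.1).*

*(1) If $\Delta(J)<c_0m$, then $J\in\mathcal J$, $\Lambda(J)\le C\Delta(J)$ and $\big||J|-\ell_0\big|\le Cq\sqrt{m\Delta(J)}$.*

*(2) If $J\in\mathcal J$ and $\Lambda(J)<c_0m$, then $\Delta(J)\le C\Lambda(J)$.*

The term $B(J)$ is the cost of making $J$ a level set. The other term is the cost of making its constraint tight.

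### 1.2 Empirical Procedure

Let $G_n$ be the empirical law of the $U_i$, and let $N(I)=nG_n(I)$. Let $R$ be the largest value of $N(I)$ over the intervals admissible for $G_n$. An *empirical interval* is any $I_n=[a_n,b_n]\subset[0,1]$ with

$$N(I_n)=R,\qquad |I_n|=qR/n. \tag{1.3}$$

We reject the hypotheses with $U_i\in I_n$. Any maximizer can be extended to satisfy (1.3) without changing its rejections. Almost surely, the interval $[a_n,b_{a_n}(F_n)]$ in Theorem 3 of Outline [2011] is of this form after transformation by $F_0$. As in that theorem, no minimum length is imposed, so there is no tuning parameter.

### 1.3 Convergence rate of the generalized BH procedure

The following is our main result.

**Theorem 2** *Let $U_1,\dots,U_n$ be independent with a density $g\in\mathcal U$ satisfying (1.1). For all $n\ge1$ and $x>0$, outside an event of probability at most*

$$\delta_n(x)=Ce^{-cx}+Cm^{-1}e^{-cnm},$$

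*every empirical interval satisfies $\Delta(I_n)<x/n$.*

Thus the procedure returns the exact ideal interval of a model that $n$ observations cannot reliably tell from the true one.

No loss function appears in this statement, so it gives optimality for all of them together. Let $T$ be a real function of an interval, such as one endpoint on any chosen scale. Its local modulus of continuity at $g$ is

$$\omega_T(y)=\sup\{|T(J)-T(I_0)|:\Delta(J)<y\}.$$

**Corollary 1.1** *Assume the conditions of Theorem 2.*

*(1) With probability at least $1-\delta_n(x)$, we have $|T(I_n)-T(I_0)|\le\omega_T(x/n)$ for all $T$ simultaneously.*

*(2) Let $0<x\le n$ and $0<z<\omega_T(x/n)$. There is $\tilde g\in\mathcal U$, with a unique ideal interval $\tilde I$, such that every estimator $\hat T$ satisfies*

$$\max\Big\{P_g\big(|\hat T-T(I_0)|>z/2\big),\ P_{\tilde g}\big(|\hat T-T(\tilde I)|>z/2\big)\Big\}\ge\tfrac14e^{-2x}.$$

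Consider an error probability $\delta$ with $2Cm^{-1}e^{-cnm}\le\delta\le1/8$. Both parts then use $x\asymp\log(1/\delta)$. They match up to a factor 2 in the error and a constant factor in the sample size, even though the competitor in (2) may know that the model is either $g$ or $\tilde g$. This is what we mean by instance-optimal.

For the endpoints, the rate has a closed form. Write $\omega_a,\omega_b$ for their moduli, and define

$$\psi(t)=\Big|\int_0^t\Big(\sqrt{g(a_0+v)}-\sqrt{g(b_0+v)}\Big)^2dv\Big|,$$

$$\rho(y)=\sup\{|t|:\ |t|\le\ell_0,\ I_0+t\subset[0,1],\ \psi(t)\le y\}.$$

**Theorem 3** *Let $g\in\mathcal U$ satisfy (1.1), and let $0<y\le cm$. Then*

$$\rho(cy)\le\omega_a(y),\,\omega_b(y)\le\rho(2y)+Cq\sqrt{my},\qquad \max\{\omega_a(y),\omega_b(y)\}\ge cq\sqrt{my}.$$

*In particular, for independent observations and $0<x\le cnm$, with probability at least $1-\delta_n(x)$,*

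$$\max\{|a_n-a_0|,|b_n-b_0|\}\le\rho(2x/n)+Cq\sqrt{mx/n}. \tag{1.4}$$

**Example 1: power laws and sparse signals.** Suppose that, for $|v|$ up to a fixed fraction of $\ell_0$, both $g(a_0+v)$ and $g(b_0+v)$ are of order $\tau$ and

$$|g(a_0+v)-g(b_0+v)|\asymp\tau|v/\ell_0|^\gamma,\qquad\gamma>0.$$

Then $\psi(t)\asymp m|t/\ell_0|^{2\gamma+1}$ on this range. If $\kappa$ is fixed and $nm/\log(2/m)\to\infty$, the optimal rate for the pair of endpoints is

$$\ell_0\,(nm)^{-\min\{1/(2\gamma+1),\,1/2\}},$$

and $I_n$ attains it. The effective sample size is the number of ideal rejections. The steeper endpoint determines $\gamma$, and $g$ may be constant near the other one.

**Example 2: a jump.** Fix $g$ with $0<a_0<b_0<1$. Suppose that $g$ is continuous at $b_0$ and $g(a_0-)<g(b_0)<g(a_0+)<\infty$. We show in the appendix that $\omega_a(y)\asymp y$ and $\omega_b(y)\asymp\sqrt y$ as $y\to0$. Thus $a_n-a_0=O_P(n^{-1})$ and $b_n-b_0=O_P(n^{-1/2})$, and both rates are optimal.

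We now return to the smooth case. Outline [2011] uses its curvature condition to ensure that the mass of the longest admissible interval starting at $a$ has nonzero second derivative at $a_0$. By implicit differentiation, this derivative equals $-\tau\nu/(\tau-\lambda)$ on our scale, where $\nu=g'(a_0)-g'(b_0)\ge0$.

**Theorem 4** *Let the observations be independent, and fix $q$ and $g\in\mathcal U$ with $D>0$. Suppose that $0<a_0<b_0<1$, that $g$ is differentiable at $a_0$ and $b_0$, and that $\nu>0$.*

*(1) Let $Z=\operatorname{argmax}_t\{\mathbb W(t)-t^2\}$ for a standard two-sided Brownian motion $\mathbb W$. Then*

$$n^{1/3}(a_n-a_0,\ b_n-b_0)\ \xrightarrow{d}\ (8\lambda/\nu^2)^{1/3}(Z,Z).$$

*(2) For small $t>0$ there is $\tilde g_t\in\mathcal U$ whose only ideal interval is $I_0+t$, with $H^2(g,\tilde g_t)=O(t^3)$. It satisfies the same assumptions, and is $C^1$ on $(0,1)$ if $g$ is. Hence no estimator of either endpoint has error $o_P(n^{-1/3})$ under both $g$ and $\tilde g_{n^{-1/3}}$.*

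### 1.4 Compare to earlier work

Chi [2007] proposed rejection regions away from the extreme tail. Chen et al. [2018] study essentially the interval (1.3), and prove asymptotic FDR control and consistency of its endpoints. Zhao [2019] develops the procedure under the name CLAT and obtains the rate $n^{-1/2}$ for the proportion rejected. These are the closest works, and their theorems give no rate for the endpoints.

Cube-root limits for the location of a best window are classical (Chernoff [1964], Kim and Pollard [1990]), as is the faster rate for its length (Grübel [1988]). Soloff et al. [2022] obtain such a limit for a local fdr threshold under monotonicity. Once tightness is known, Theorem 4(1) follows by the method of Kim and Pollard. For density level sets at a prescribed level, Singh et al. [2009] adapt to a power-law exponent up to a logarithm.

The Hellinger modulus is due to Donoho and Liu [1991], and its use as a benchmark at each individual function follows Cai and Low [2015]. The nearest results of this kind are those of Cator [2011] for a monotone function at a point, Cai et al. [2023] for the minimizer and minimum of a convex function, and Wang and Gao [2026] for the center of a symmetric log-concave density. The benchmark is not always attainable: Compton and Valiant [2025] show that it is far out of reach for the center of a symmetric unimodal density.

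Theorem 2 attains the benchmark in finite samples, for all functionals of a level set whose level is itself unknown. Its proof has two main steps. For a fixed length, we combine the optimality inequalities of the empirical window using monotone weights. This produces an exponential martingale and requires no smoothness. A union bound over lengths would then cost a logarithm. We avoid that cost by noting that an extra observation in the core strictly increases $R$, so that no single length is likely.

Our results concern the accuracy of the interval under independence and unimodality. They do not assert finite-sample FDR control. Optimality is relative to $\mathcal U$, and does not exclude faster rates on smaller classes, such as those with uniformly bounded higher derivatives.

## 2 More of the Sparse Case

The second term of $\delta_n(x)$ is small once $nm$ exceeds a large multiple of $\log(2/m)$. This is the usual price of searching over locations (see Dümbgen and Walther [2008]). No procedure avoids it.

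**Theorem 5** *Fix $q$ and let $\kappa=(1-q)/2$. For every sufficiently small $m$, every $n$, and every interval estimator $\hat I$ based on $n$ independent observations, there is $g\in\mathcal U$ with $G(I_0)=m$ that satisfies (1.1) and*

$$P_g\{\Delta(\hat I)<c_0m\}\le\frac{nm\log(2/q)+\log2}{\log(1/(4m))}.$$

So if $nm\to\infty$ while $nm=o(\log(1/m))$, no estimator keeps $n\Delta(\hat I)$ bounded in probability uniformly over these models.

## 3 Appendix

We first record four elementary facts and a lemma.

Let $\ell_1=(1-\kappa/2)\ell_0$. Since $\phi$ has slope at least $-\tau$ and $\phi(\ell_0)=0$, we have $\phi\le\kappa m/2$ on $[\ell_1,\ell_0]$. Thus $\phi$ reaches its maximum before $\ell_1$ and has fallen by at least $\kappa m/2$ at $\ell_1$. By concavity, $\ell_0(\tau-\lambda_{\ell_1})\ge\kappa m/2$. Therefore

$$\lambda_\ell\le(1-\kappa/2)\tau\qquad(\ell\ge\ell_1). \tag{3.1}$$

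By unimodality $g>\tau$ on $K$, so $K\subset W_\ell$ for these $\ell$. Also $G(K)\ge\kappa m/3$.

A closed interval $J$ that does not contain $K$ misses $(0,k_1)$ or $(k_2,1)$. In that case $G(J)-\lambda|J|\le\int(g-\lambda)_+-D/3$. Since $\int(g-\lambda)_+=(\tau-\lambda)\ell_0$,

$$K\not\subset J\quad\Longrightarrow\quad G(J)-\tau|J|\le(\tau-\lambda)(\ell_0-|J|)-\kappa m/3. \tag{3.2}$$

If $u\ge0$ and $\|\sqrt u-\sqrt g\|_2\le\eta$, the Cauchy–Schwarz inequality gives, for every measurable $S$,

$$\int_S|u-g|\le\eta\big(2\sqrt{G(S)}+\eta\big). \tag{3.3}$$

Finally, suppose that $J$ is the only ideal interval of $\tilde g\in\mathcal U$. Then $\tilde G(J)=\tau|J|$, since otherwise $J$ could be extended. Also $J$ has maximal $\tilde G$-mass for its length, so the values of $\tilde g$ on $J$ dominate its values off $J$ almost everywhere. If $S\cap J=\emptyset$ and $S+s\subset J$, we thus have $\tilde g(v)\le\tilde g(v+s)$ for almost all $v\in S$. The triangle inequality then gives

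$$\int_S\Big(\sqrt{g(v)}-\sqrt{g(v+s)}\Big)_+^2dv\le2H^2(g,\tilde g). \tag{3.4}$$

Let $\Omega=[a_0-2\ell_0,b_0+2\ell_0]\cap[0,1]$. Every interval of length $\ell_0$ has mass at most $m$, so $G(\Omega)\le5m$.

**Lemma 3.1** *Let $0\le d\le\kappa^2m/24$. Let $P$ be a law on $[0,1]$ such that*

*(i) $P(I)\le G(I)+\kappa m/6$ for all intervals with $|I|\le4\ell_0$;*

*(ii) $|P(I)-G(I)|\le d$ for all intervals $I\subset\Omega$.*

*Suppose that $J$ maximizes $P$ among the intervals admissible for $P$, and that $P(J)=\tau|J|$. Then $J\in\mathcal J$, $\tau\big||J|-\ell_0\big|\le2d/\kappa$ and $|G(J)-\tau|J||\le d$.*

All lemmas are proved after the proof of Theorem 2.

**Proof of Theorem 1:**

(1) Take $\tilde g$ as in (1.2) with $\eta^2=H^2(g,\tilde g)<c_0m$. If $c_0$ is small, (3.3) shows that Lemma 3.1 applies to $\tilde G$ with $d=6\eta\sqrt m$. So $J\in\mathcal J$, its length $\ell$ satisfies $|\ell-\ell_0|\le Cq\eta\sqrt m$, and $(G(J)-\tau\ell)^2/m\le36\eta^2$.

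Up to endpoints, $J\setminus W_\ell$ is a translate of $S=W_\ell\setminus J$. We have $g\ge\lambda_\ell$ on $S$ and $g\le\lambda_\ell$ on its translate. For $p\ge\lambda_\ell\ge r$,

$$(\sqrt p-\sqrt{\lambda_\ell})^2+(\sqrt{\lambda_\ell}-\sqrt r)^2\le(\sqrt p-\sqrt r)^2. \tag{3.5}$$

So (3.4) gives $B(J)\le2\eta^2$. Now take the infimum over $\tilde g$.

(2) Let $\ell=|J|$ and $\Lambda(J)<\eta^2<c_0m$. Define $\bar g=\max(g,\lambda_\ell)$ on $J$ and $\bar g=\min(g,\lambda_\ell)$ off $J$. Then $\|\sqrt{\bar g}-\sqrt g\|_2^2=B(J)$. The two functions agree almost everywhere outside $J\triangle W_\ell$, a set of mass at most $4m$. Hence $\int|\bar g-g|\le C\eta\sqrt m$ by (3.3). Put

$$u=\bar g+\{\eta^2/\ell+\theta(g-\tau)_+\}1_J,$$

and choose $\theta$ so that

$$(1-\tau\ell)\int_Ju=\tau\ell\int_{J^c}u. \tag{3.6}$$

At $\theta=0$, both sides are within $C\eta\sqrt m$ of $\tau\ell(1-\tau\ell)$. The right side does not depend on $\theta$. Since $\tau\ell\le(1+\kappa/2)m\le1-\kappa/2$ and $K\subset J$, the left side is affine in $\theta$ with slope at least $\kappa^2m/6$. Thus $|\theta|\le C\eta/\sqrt m$, which is at most 1 if $c_0$ is small.

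On $J$, the function $u$ is a nondecreasing function of $g$ and is at least $\lambda_\ell+\eta^2/\ell$. Off $J$, it is at most $\lambda_\ell$. For $y\ge\lambda_\ell$, the set $\{u>y\}$ is therefore the intersection of $J$ with an interval. For $y<\lambda_\ell$, it equals $J\cup\{g>y\}$, a union of two intervals containing $K$. Also $u\ge\min(g,\lambda_\ell)$. So $\tilde g=u/\int u$ belongs to $\mathcal U$, and (3.6) says that $\tilde G(J)=\tau|J|$.

There is a number $y_0\in(0,\tau)$ with $\tilde g>y_0$ on $J$ and $\tilde g<y_0$ off $J$. Any other interval $I$ admissible for $\tilde G$ satisfies

$$(1-qy_0)\tilde G(I)\le\tilde G(I)-y_0|I|<\tilde G(J)-y_0|J|=(1-qy_0)\tilde G(J).$$

Hence $J$ is the only ideal interval of $\tilde g$.

To bound the distance, use $(\sqrt{y+z}-\sqrt y)^2\le\min(|z|,z^2/y)$ and $D\le m$. This gives $\|\sqrt u-\sqrt{\bar g}\|_2\le\eta+|\theta|\sqrt D\le C\eta$. Moreover,

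$$\|\sqrt{\tilde g}-\sqrt u\|_2=\big|1-\|\sqrt u\|_2\big|\le\|\sqrt u-\sqrt g\|_2 .$$

So $H(g,\tilde g)\le C\eta$. Let $\eta^2$ decrease to $\Lambda(J)$. □

**Proof of Theorem 2:**

We need two further lemmas.

**Lemma 3.2** *If $V$ is an interval with $G(V)\le5m$ and $0<d\le m$, then, with the supremum taken over intervals,*

$$P\Big(\sup_{I\subset V}|G_n(I)-G(I)|>d\Big)\le4e^{-cnd^2/m}.$$

Define $v_1<v_2$ by $G([0,v_1])=\kappa/8$ and $G([0,v_2])=\kappa/4$, and let $Q=[0,v_1)$. Let $\xi$ be the unlabelled set of observations outside $K\cup Q$.

**Lemma 3.3** *Suppose that $k_1\ge v_2$. Fix $x>0$ and $\ell$ with $|\ell-\ell_0|\le\kappa\ell_0/2$. There is an event $A_\ell$, determined by $\xi$ and of probability at most $Ce^{-cx}$, outside which the following holds. If a closed interval $J$ of length $\ell$ satisfies $K\subset J\subset[v_2,1]$ and contains at least as many observations as each of its translates, then $B(J)\le x/n$.*

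It is enough to prove $\Delta(I_n)\le Cx/n$, with failure probability of the stated form, for $1\le x\le c_1nm$ with $c_1$ small. Indeed, we may rescale $x$; bounded values of $x$ or $nm$ are absorbed by the constant $C$; and larger $x$ follow from the case $x=c_1nm$.

*Step 1: localization.* Put $d=\sqrt{xm/n}$. An interval in $[0,1]$ of length at most $4\ell_0$ has mass at most $4m$. It therefore lies between the quantiles of orders $jm$ and $\min\{(j+5)m,1\}$, for some integer $0\le j\le1/m$. Apply Lemma 3.2 to these intervals with deviation $\kappa m/6$, and to $\Omega$ with deviation $d$. This shows that $G_n$ satisfies the assumptions of Lemma 3.1 on an event $\mathcal E$ with

$$P(\mathcal E^c)\le4e^{-cx}+Cm^{-1}e^{-cnm}.$$

On $\mathcal E$, every empirical interval satisfies

$$I_n\in\mathcal J,\qquad|R-nm|\le(2/\kappa)\sqrt{xnm},\qquad(G(I_n)-\tau|I_n|)^2/m\le x/n. \tag{3.7}$$

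By Theorem 1(2), it remains to show that $B(I_n)\le x/n$.

On $\mathcal E$ we have $G(I_n)\le m+3d/\kappa\le1-\kappa/2$. So $I_n$ leaves mass at least $\kappa/4$ on one of its sides. We treat the case $I_n\subset[v_2,1]$; the other follows by reflection. This case can occur only if $k_1\ge v_2$, which we now assume.

*Step 2: no single length is likely.* Let $R'$ be the largest count among the intervals $I$ that are admissible for $G_n$ and satisfy $K\subset I\subset[v_2,1]$. Set $R'=-\infty$ if there are none. In the present case $R=R'$.

The count in such an interval is $N(K)$ plus a function of $\xi$. So $R'$ is a function of $\xi$ and $N(K)$. Hold $\xi$ fixed and increase $N(K)$ by one. Each of these admissible intervals stays admissible and gains one observation, so a finite $R'$ strictly increases. Thus, given $\xi$ and an integer $j$, at most one value of $N(K)$ yields $R'=j$.

The count $n'=N(K\cup Q)$ is determined by $\xi$. Given $\xi$, the count $N(K)$ is binomial with parameters $n'$ and $G(K)/G(K\cup Q)$. The event $\mathcal E'=\{n'\ge nG(K\cup Q)/2\}$ fails with probability at most $e^{-cn}$. On $\mathcal E'$, the conditional variance of $N(K)$ is at least $nG(K)G(Q)/2\ge cnm$. The atoms of a binomial law are bounded by an absolute constant divided by its standard deviation. Therefore

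$$P(R'=j\mid\xi)\le C/\sqrt{nm}\qquad\text{on }\mathcal E'. \tag{3.8}$$

*Step 3: summation over lengths.* No translate of $I_n$ contains more than $R$ observations, since its intersection with $[0,1]$ would then be admissible. Suppose that $\mathcal E$ holds, $I_n\subset[v_2,1]$ and $B(I_n)>x/n$. By Lemma 3.3, the event $A_{qj/n}\cap\{R'=j\}$ occurs for one of the at most $C\sqrt{xnm}$ integers $j$ allowed by (3.7).

Both $A_{qj/n}$ and $\mathcal E'$ are determined by $\xi$. So (3.8) gives

$$\sum_jP\big(\mathcal E'\cap A_{qj/n}\cap\{R'=j\}\big)\le C\sqrt{xnm}\cdot\frac{e^{-cx}}{\sqrt{nm}}\le Ce^{-cx/2}.$$

Adding the probabilities that $\mathcal E$ or $\mathcal E'$ fails completes the proof. □

**Proof of the Lemmas.**

*Lemma 3.1:* Put $s=2d/(\kappa\tau)\le\kappa\ell_0/12$. By (3.1), $\phi(\ell_0-s)\ge d$. Since $K\subset W_{\ell_0-s}\subset\Omega$, condition (ii) shows that $W_{\ell_0-s}$ is admissible for $P$. Hence $\tau|J|=P(J)\ge\tau(\ell_0-s)$.

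If $|J|\ge2\ell_0$, partition $J$ into intervals with lengths in $[2\ell_0,4\ell_0]$. By (i) and (3.1), each piece $I$ has $P(I)-\tau|I|\le\kappa m/6-\kappa m/2<0$. This contradicts admissibility, so $|J|<2\ell_0$.

If $K\not\subset J$, then (i) and (3.2) give $P(J)-\tau|J|\le\kappa m(\frac16+\frac1{12}-\frac13)<0$, again a contradiction. So $K\subset J\subset\Omega$, and (ii) gives $|G(J)-\tau|J||\le d$. In particular $\phi(|J|)\ge-d$, and (3.1) yields $|J|\le\ell_0+s$. □

*Lemma 3.2:* By Bernstein's inequality, $|G_n(V)-G(V)|\le d/2$ except with probability $2e^{-cnd^2/m}$. On this event $N(V)\le6nm$.

Given $N(V)=k\ge1$, the observations in $V$ are a sample from $G_V=G(\cdot\mid V)$. Call their empirical law $\hat G_V$. For $I\subset V$,

$$|G_n(I)-G(I)|\le\frac kn|\hat G_V(I)-G_V(I)|+|G_n(V)-G(V)|.$$

The DKW inequality (Massart [1990]) says that the Kolmogorov distance between $\hat G_V$ and $G_V$ exceeds $z$ with probability at most $2e^{-2kz^2}$. So the first term exceeds $d/2$ for some $I$ with conditional probability at most $2e^{-n^2d^2/(8k)}$. For $k\le6nm$, this is at most $2e^{-nd^2/(48m)}$. When $k=0$, the first term is absent. □

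*Lemma 3.3:* Write $W_\ell=[a',b']$. Since $B(W_\ell)=0$, we need only consider proper translates. We begin with $J=W_\ell+t$ for $t>0$. The condition $K\subset J$ forces $t\le\bar t=k_1-a'$. For $0<s\le\bar t$, put

$$p(s)=g(a'+s),\qquad r(s)=g(b'+s),\qquad w(s)=\frac13\Big(1-\frac{r(s)}{\min\{p(s),\tau\}}\Big).$$

Then $p\ge\lambda_\ell\ge r$. As $g$ is unimodal and exceeds $\tau$ on $K$, the function $\min(p,\tau)$ is nondecreasing and $r$ is nonincreasing. So $w$ is nondecreasing, with values in $[0,1/3]$. By (3.1),

$$\frac\kappa6\Big(1-\frac rp\Big)\le w\le\frac13\Big(1-\frac rp\Big). \tag{3.9}$$

From (3.5) and (3.9),

$$B(J)\le\int_0^t(\sqrt p-\sqrt r)^2\le\int_0^t\Big(1-\frac rp\Big)^2p\le\frac{36}{\kappa^2}\int_0^tw^2p .$$

To avoid using observations in $Q$, start at $s_0=(v_1-a')_+$ and set $V(t)=\int_{s_0}^tw^2p$. If $s_0>0$, then $a'+t\ge v_2$ and the monotonicity of $w$ give

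$$\int_0^{s_0}w^2p\le w(s_0)^2\kappa/8\le V(t).$$

In either case,

$$B(J)\le72\kappa^{-2}V(t). \tag{3.10}$$

For $s_0\le t\le\bar t$, define

$$Y(t)=\sum_{i:\,s_0<U_i-b'\le t}w(U_i-b')-\sum_{i:\,s_0<U_i-a'<t}w(U_i-a').$$

This process is determined by $\xi$. Suppose that $J=W_\ell+t$ contains at least as many observations as each translate. Then

$$N\big((b'+s,b'+t]\big)\ge N\big([a'+s,a'+t)\big)\qquad(s_0\le s\le t).$$

For each $z>0$, the set $\{s\in(s_0,t]:w(s)>z\}$ is empty or an interval ending at $t$. So the expression defining $Y(t)$ is nonnegative when $w$ is replaced by $1\{w>z\}$. Integrating over $z$ gives $Y(t)\ge0$. By (3.10), $B(J)>x/n$ then implies the event

$$A^+=\Big\{\sup_{s_0\le t\le\bar t}\big(Y(t)+nV(t)\big)>\kappa^2x/72\Big\}.$$

To bound its probability, first replace the sample by a Poisson process of intensity $ng$, with law $P^*$. Let $Y^+$ be the right-continuous version of $Y$, and put $\zeta=p(1-e^{-w})-r(e^w-1)$. By independent increments,

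$$\exp\Big\{Y^+(t)+n\int_{s_0}^t\zeta\Big\}$$

is a martingale of mean one. Using $1-e^{-w}\ge w-w^2/2$, $e^w-1\le w+w^2$ and (3.9), we get

$$\zeta\ge w(p-r)-\tfrac32w^2p\ge\tfrac32w^2p .$$

Almost surely the two sums in $Y$ have no common jump time, so $Y(t)$ always equals $Y^+(t)$ or $Y^+(t-)$. The maximal inequality for nonnegative martingales now gives $P^*(A^+)\le e^{-\kappa^2x/72}$.

Conditioning the Poisson process on a total of $n$ points recovers our sample. The count in $Q$ is Poisson with mean $n\kappa/8$. It is independent of the points outside $Q$, which determine $A^+$. By Stirling's formula,

$$P(A^+)\le P^*(A^+)\,\frac{\max_jP\{\mathrm{Poisson}(n\kappa/8)=j\}}{P\{\mathrm{Poisson}(n)=n\}}\le Ce^{-cx}.$$

For $J=W_\ell-t$, use the mirror-image argument with $s_0=0$ and $0<t\le\min\{b'-k_2,\ a'-v_2\}$. It involves only observations in $(k_2,b')\cup[v_2,a')$, so the resulting event $A^-$ is also determined by $\xi$. Take $A_\ell=A^+\cup A^-$. □

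**Proof of Corollary 1.1:**

Part (1) is immediate from Theorem 2. For (2), choose $\tilde g$ with $H^2=H^2(g,\tilde g)<x/n$ and $|T(\tilde I)-T(I_0)|>z$. The events $\{|\hat T-T(I_0)|\le z/2\}$ and $\{|\hat T-T(\tilde I)|\le z/2\}$ are disjoint. By Le Cam's argument, the two error probabilities sum to at least

$$\int\min(g^{\otimes n},\tilde g^{\otimes n})\ge\tfrac12(1-H^2/2)^{2n}\ge\tfrac12e^{-2x}.\qquad\square$$

**Proof of Theorem 3:**

Let $J=[a,b]$ have $\Delta(J)<y$. By Theorem 1(1), $K\subset J$, and the displacements $a-a_0$ and $b-b_0$ differ by at most $Cq\sqrt{my}$. This proves the upper bound unless they are both positive or both negative.

If both are positive, let $t$ be the smaller. Then $t\le\ell_0$ and $I_0+t\subset[0,1]$. Applying (3.4) with $S=(a_0,a_0+t)$ and $s=\ell_0$ gives $\psi(t)\le2y$, so $t\le\rho(2y)$. The negative case is symmetric. Corollary 1.1 now gives (1.4).

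For the lower bounds, take $t$ as in the definition of $\rho(cy)$, and let $J=I_0+t$. By (3.5), $B(J)\le\psi(t)$. By the Cauchy–Schwarz inequality, $0\le m-G(J)\le2\sqrt{m\psi(t)}$. For small $c$, (3.2) then forces $K\subset J$. Thus $J\in\mathcal J$ and $\Lambda(J)\le5\psi(t)$, so $\Delta(J)<y$ by Theorem 1(2). Both endpoints have moved by $|t|$.

Next take $J=W_{\ell_0+s}$ with $s=cq\sqrt{my}$. Then $J\in\mathcal J$, $B(J)=0$ and $|G(J)-\tau|J||\le\tau s$. So $\Delta(J)<y$ for small $c$, and one endpoint has moved by at least $s/2$. □

*Verification of Example 2.* Here $\psi(t)\asymp|t|$ near zero, so $\rho(y)\asymp y$. By Theorem 3, it suffices to show that $\omega_a(y)=O(y)$. If $\Delta([a,b])<y$, both displacements are $O(\sqrt y)$. When $t=a-a_0>0$, apply (3.4) to $S=(a_0,a)$ and its translate $(b-t,b)$. When $t<0$, apply it to $S=(b,b+|t|)$ and its translate $(a,a_0)$. In both cases the integrand is bounded away from zero for small $y$, so $|t|=O(y)$. □

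**Proof of Theorem 4:**

(1) Continuity gives $g(a_0)=g(b_0)=\lambda$, so $\psi(t)\asymp|t|^3$ near zero. By (1.4), $t_n=n^{1/3}(a_n-a_0)$ is tight. By (3.7), $s_n=n^{1/3}(|I_n|-\ell_0)\to0$ in probability.

Regard $G_n$ as a distribution function. For $z\in\{a_0,b_0\}$, put

$$M_n^z(t)=n^{2/3}\{G_n(z+tn^{-1/3})-G_n(z)-\lambda tn^{-1/3}\}.$$

By Komlós et al. [1975], there is a coupling with Brownian bridges $\mathbb B_n$ such that $\|G_n-G-n^{-1/2}\mathbb B_n\circ G\|_\infty=O_P(n^{-1}\log n)$. Hence the two processes $M_n^z$ converge jointly in distribution, uniformly on compact sets, to $\sqrt\lambda\,\mathbb W_z(t)+g'(z)t^2/2$, with independent Brownian motions $\mathbb W_z$.

Since $I_n$ has the largest count among its translates, $t_n$ maximizes $M_n^{b_0}(t+s_n)-M_n^{a_0}(t)$ to within $n^{-1/3}$. This process converges to $\sqrt{2\lambda}\,\mathbb W(t)-\nu t^2/2$. The limit is continuous, tends to $-\infty$, and has an almost surely unique maximizer. Under these conditions, tight near-maximizers converge in distribution to that maximizer (Kim and Pollard [1990], Theorem 2.7). Brownian scaling identifies its law as that of $(8\lambda/\nu^2)^{1/3}Z$. Finally, $n^{1/3}(b_n-b_0)=t_n+s_n$.

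(2) Take a smooth, compactly supported $\varphi$ that equals 1 on $[-2,2]$ and has $|\varphi'|\le1/2$. For small $t$, the map

$$\Psi(v)=v-t\varphi\big((v-a_0)/t\big)-t\varphi\big((v-b_0)/t\big)$$

is an increasing diffeomorphism of $[0,1]$. It takes $J=I_0+t$ onto $I_0$ and is a translation near the endpoints of $J$. The difference $g\circ\Psi-g$ is $O(t)$ and vanishes outside a set of length $O(t)$. Since $G(J)=m+O(t^2)$, the integrals of $g\circ\Psi$ over $J$ and $J^c$ are $m+O(t^2)$ and $1-m+O(t^2)$.

Let $\chi$ be smooth, zero on $[0,\tau]$ and positive beyond $\tau$, with $0\le\chi'\le1$. Put $u=g\circ\Psi+\theta\chi(g\circ\Psi)$ and $\tilde g_t=u/\int u$. For small $t$ we have $\chi(g\circ\Psi)=\chi(g)$, which is supported in $J$ and has a fixed positive integral. So some $\theta=O(t^2)$ gives $\tilde G_t(J)=m=\tau|J|$. Then $H^2(g,\tilde g_t)=O(t^3)$.

The map $y\mapsto y+\theta\chi(y)$ is increasing, so $\tilde g_t\in\mathcal U$ and $J$ has maximal mass for its length. Also $\int(\tilde g_t-\tau)_+>0$, so $J$ is ideal. The nonzero slope at one endpoint makes every other translate lose mass, which proves uniqueness. The stated smoothness is clear from the construction. The last assertion follows from the two-point inequality in the proof of Corollary 1.1. □

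**Proof of Theorem 5:**

For small $w>0$, let $g_j$ equal $2\tau$ on an interval $S_j$ of length $w$, and equal $b=(1-2\tau w)/(1-w)\in(0,1)$ on the rest of $(0,1)$. Then $D=\tau w$ and $\ell_0=w(2\tau-b)/(\tau-b)$. So $D/m\ge(1-q)/2$ and $2\tau w\le m$. Every sufficiently small $m$ arises in this way, and (1.1) holds.

Place $L\ge1/(4m)$ such intervals $S_j$ with gaps larger than $2\ell_0$. By Theorem 1(1), if $\Delta(\hat I)<c_0m$ relative to $g_j$, then $\hat I$ meets $S_j$ and has length less than $2\ell_0$. This can hold for at most one $j$.

The Kullback–Leibler divergence of $g_j$ from the uniform density is at most $m\log(2\tau)$. By Fano's inequality, the average over $j$ of the probabilities of these disjoint events is at most $\{nm\log(2\tau)+\log2\}/\log L$. □

## References

Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B*, 57:289–300, 1995.

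T. T. Cai, R. Chen, and Y. Zhu. Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. arXiv:2305.00164, 2023.

T. T. Cai and M. G. Low. A framework for estimation of convex functions. *Statistica Sinica*, 25:423–456, 2015.

E. Cator. Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli*, 17:714–735, 2011. Extended version: arXiv:0805.1855.

S. Chen, A. Ying, and E. Arias-Castro. A scan procedure for multiple testing. arXiv:1808.00631, 2018.

H. Chernoff. Estimation of the mode. *Ann. Inst. Statist. Math.*, 16:31–41, 1964.

Z. Chi. On the performance of FDR control: constraints and a partial solution. *Ann. Statist.*, 35:1409–1431, 2007.

S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 19:633–667, 1991.

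L. Dümbgen and G. Walther. Multiscale inference about a density. *Ann. Statist.*, 36:1758–1785, 2008.

C. Genovese and L. Wasserman. Operating characteristics and extensions of the false discovery rate procedure. *J. R. Stat. Soc. B*, 64:499–517, 2002.

R. Grübel. The length of the shorth. *Ann. Statist.*, 16:619–628, 1988.

J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 18:191–219, 1990.

J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 32:111–131, 1975.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283, 1990.

*Outline*. Unsigned manuscript, August 8, 2011.

A. Singh, C. Scott, and R. Nowak. Adaptive Hausdorff estimation of density level sets. *Ann. Statist.*, 37:2760–2782, 2009.

J. A. Soloff, D. Xiang, and W. Fithian. The edge of discovery: controlling the local false discovery rate at the margin. arXiv:2207.07299, 2022.

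W. Sun and T. T. Cai. Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.*, 102:901–912, 2007.

Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.

Z. Zhao. Where to find needles in a haystack? arXiv:1910.02597, 2019.
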